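# Testing the link function in a class of network models with a noisy degree sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log, logit and complementary log-log network models can all be fitted to one noisy degree sequence. We ask whether the sequence can tell which link is correct. The vertex parameters are drawn independently from a distribution $\pi$, and the competing models are matched so that each degree has the same law under both. We prove that a consistent test exists if and only if $\pi$ has infinite Fisher information. When the information is finite, the two laws are contiguous, and the optimal limiting error is that of a Gaussian testing problem. This error is the same for all noise of size $o(n)$. The main step is a total variation limit theorem for the whole degree sequence, which is contiguous to an independent sequence conditioned on an even sum exactly when the Fisher information is finite.

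## 1 Introduction

A sensitive network is often published only through its degrees, with noise added to ensure differential privacy. Karwa and Slavković (2016) studied estimation in the $\beta$-model from such a release, and Mandal and Nandy (2026) obtained minimax rates. Luo, Wei, Lei and Guo (2021) allowed sub-Gamma noise and a general link. In their data example, three different links are fitted to the same noisy degrees. Each model has $n$ parameters for $n$ observations, so the fitted means cannot choose between them. It remains to ask whether any other feature of the release can.

Perry and Wolfe (2012) showed that these links give nearly the same estimates in sparse networks. In dense networks they define different graphons. For graphon models, Bickel, Chen and Levina (2011) proved convergence of the empirical degree distribution. Delmas, Dhersin and Sciauveau (2021) found its Gaussian fluctuations, and Lunde and Lahiri (2026) proved functional limit theorems for sparse graphons. Ouadah, Robin and Latouche (2020) proposed a goodness-of-fit test based on the degree mean square. Dan (2026) showed that finitely many tree counts have no asymptotic power against a degree-preserving perturbation of the Erdős–Rényi graph. These results concern particular statistics and do not bound the power of an arbitrary test based on all $n$ degrees.

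Such a bound requires the joint law. For the Erdős–Rényi graph, McKay and Wormald (1997) approximated it by conditionally independent binomials with an even sum, and Liebenau and Wormald (2024) extended the range of densities. The enumeration formula of Barvinok and Hartigan (2013) gives point probabilities under the logit link with fixed parameters. We know of no comparison with an independent sequence for dense graphs with random vertex parameters and a general link.

This paper makes three contributions. First, we give that comparison, with a necessary and sufficient condition for contiguity and the limit of the likelihood ratio. Second, we show that the same condition decides whether the link can be tested. Third, we find the exact amount of privacy noise that such a test can tolerate.

Section 2 describes the models and the noise. Section 3 states the main results, Section 4 gives examples, and Section 5 is a discussion. Proofs are in the Appendix.

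**Notation.** We put $N=n-1$. For a signed measure, $\|\cdot\|$ is the total variation norm, so singular probability laws are at distance 2. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $L_0^2(\nu)$ is the subspace of centered functions. We write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density and $\mathbf u_i$ for the $i$th unit vector. Positive constants $c,C$ do not depend on $n$.

## 2 Null models with random vertex parameters

### 2.1 Several models

Let $\alpha_1,\dots,\alpha_n$ be independent with law $\pi$. Given these parameters, the edges $a_{ij}=a_{ji}$ are independent Bernoulli variables with means $\mu(\alpha_i+\alpha_j)$. The degrees are $d_i=\sum_{j\ne i}a_{ij}$. The three standard models are
$$M_{\log}:\ \mu(t)=e^t,\qquad M_{\rm logit}:\ \mu(t)=\frac{e^t}{1+e^t},\qquad M_{\rm cloglog}:\ \mu(t)=1-e^{-e^t}.$$
The following assumption holds throughout.

**Assumption 2.1.** The law $\pi$ has compact support and is not a point mass. On an open interval containing $\operatorname{supp}\pi+\operatorname{supp}\pi$, the function $\mu$ is $C^\infty$, with $0<\mu<1$ and $\mu'>0$.

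Put $D(\alpha)=\int\mu(\alpha+\beta)\pi(d\beta)$ and $X_i=D(\alpha_i)$, and let $\nu$ be the law of $X_i$. Fix a sufficiently small compact interval $J$ with $\operatorname{supp}\nu$ in its interior. The kernel $W(x,y)=\mu(D^{-1}x+D^{-1}y)$ is smooth on $J^2$, and for some $p_0>0$,
$$p_0\le W\le 1-p_0,\qquad \int W(x,y)\nu(dy)=x\quad(x\in J).\tag{2.1}$$
Given $X_i$, the degree $d_i$ is $\operatorname{Bin}(N,X_i)$. Its law therefore depends only on $\nu$.

**Definition 2.1.** Two models $(\mu,\pi)$ and $(\mu^*,\pi^*)$ are *matched* if they have the same $\nu$.

Unmatched models are separated by the empirical degree distribution, so we study matched ones. The next lemma shows that they always exist. For the logit link, compare Chatterjee, Diaconis and Sly (2011).

**Lemma 2.1.** Let $\mu^*$ be smooth with positive derivative and map $\mathbb R$ onto $(0,1)$. Then every model $(\mu,\pi)$ is matched with some $(\mu^*,\pi^*)$.

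**Definition 2.2.** If a law has a density $f$ that is absolutely continuous on $\mathbb R$, its *Fisher information* is $\mathcal I=\int_{f>0}(f')^2/f$. Otherwise $\mathcal I=\infty$.

Since $D$ is a smooth change of variables, $\mathcal I(\pi)<\infty$ if and only if $\mathcal I(\nu)<\infty$.

### 2.2 The noisy sequence

We observe $\tilde d_i=d_i+e_i$. The $e_i$ are independent of each other and of the network and its parameters. Their laws may depend on $n$, and we assume
$$\max_i \mathrm P(|e_i|>\eta n)\to0\quad\text{for every }\eta>0.\tag{2.2}$$
This covers sub-Gamma noise whose largest variance factor is $o(n^2)$.

For $\phi\in C_c^\infty(\mathbb R)$, define
$$Z_n(\phi)=\frac1{\sqrt n}\sum_i\Big\{\phi\Big(\frac{\tilde d_i}N\Big)-\mathrm E\phi\Big(X_i+\frac{e_i}N\Big)\Big\},\qquad A\phi(y)=\phi(y)+\int\phi'(x)W(x,y)\nu(dx).$$
The centering is the same for matched models. Write $\mathbb G_nh=n^{-1/2}\sum_i\{h(X_i)-\int h\,d\nu\}$.

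**Proposition 2.1.** Under (2.2), $Z_n(\phi)=\mathbb G_nA\phi+o_p(1)$.

Without noise, the resulting central limit theorem is contained in Theorem 3.5 of Delmas et al. (2021).

Fix a sequence $(\phi_r)$ in $C_c^\infty(\mathbb R)$ that is dense in $C^1[0,1]$, and put $Z_n=(Z_n(\phi_r))_{r\ge1}$. Then $Z_n$ converges weakly to the centered Gaussian law $\gamma$ with covariances $\operatorname{cov}_\nu(A\phi_r,A\phi_t)$. Let $\gamma_0$ be the centered Gaussian law with covariances $\operatorname{cov}_\nu(\phi_r,\phi_t)$. A *cylinder function* is a bounded continuous function of finitely many coordinates.

## 3 Testing and its asymptotic properties

Let $P_n$ be the law of $\mathbf d=(d_1,\dots,d_n)$. Let $Q_n$ be the law of $n$ independent copies of $d_1$, conditioned on having an even sum. Matched models have the same $Q_n$.

When $\mathcal I(\pi)<\infty$, let $f$ be the density of $\nu$ and put
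$$s=f'/f,\qquad k(x,y)=-\frac{\partial_x[f(x)\{W(x,y)-x\}]}{f(x)}.$$
This kernel lies in $L^2(\nu\otimes\nu)$ and is centered in each variable. Let $K=(K_{rt})$ be its matrix in an orthonormal basis of $L_0^2(\nu)$. With independent standard normal variables $\xi_r$, set
$$\Xi=\log{\det}_2(I+K)-\sum_{r,t}K_{rt}(\xi_r\xi_t-\delta_{rt})-\tfrac12\|K\xi\|_2^2 .$$
Here $\det_2(I+K)=\prod(1+\lambda)e^{-\lambda}$, the product being over the eigenvalues of $K$. The proof shows that this determinant is positive.

**Theorem 3.1 (Comparison with independent degrees).**

(a) Suppose $\mathcal I(\pi)<\infty$. Then $P_n$ and $Q_n$ are mutually contiguous, and $\gamma$ and $\gamma_0$ are equivalent. For every cylinder function $F$, with $Z_n$ computed without noise,
$$\|P_n-F(Z_n)Q_n\|\to\|\gamma-F\gamma_0\|.\tag{3.1}$$
Under $P_n$, $\log(dQ_n/dP_n)$ converges in distribution to $\Xi$.

(b) If $\mathcal I(\pi)=\infty$, then $\|P_n-Q_n\|\to2$.

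In (3.1) we may take $F$ arbitrarily close to $d\gamma/d\gamma_0$. Thus smooth averages of the degrees carry asymptotically all the information in the sequence about its dependence.

Now let $\tilde P_n,\tilde P_n^*$ be the laws of $\tilde{\mathbf d}$ in two matched models with the same noise, and let $\gamma,\gamma^*$ be their Gaussian limits. The smallest sum of the two error probabilities of a test is $1-\frac12\|\tilde P_n-\tilde P_n^*\|$. A test is *consistent* if both its errors tend to zero.

**Theorem 3.2 (Testing the link).** Assume (2.2).

(a) If $\mathcal I(\pi)<\infty$, then for any two links, $\tilde P_n$ and $\tilde P_n^*$ are mutually contiguous and
$$\|\tilde P_n-\tilde P_n^*\|\to\|\gamma-\gamma^*\|<2.$$

(b) If $\mathcal I(\pi)=\infty$ and the links are two different ones among log, logit and cloglog, then $\|\tilde P_n-\tilde P_n^*\|\to2$.

**Corollary 3.1 (Privacy threshold).** Consider matched models with two different links among these three. Release the degrees by the $\epsilon_n$-edge differentially private discrete Laplace mechanism, $\mathrm P(e_i=m)\propto e^{-\epsilon_n|m|/2}$. A consistent test exists if and only if
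$$\mathcal I(\pi)=\infty\quad\text{and}\quad n\epsilon_n\to\infty .$$

To prove Theorem 3.1, we extract Gaussian noise from the edges themselves. This expresses $\mathbf d$, up to a vanishing error, as a random rounding of a smooth injective function of $X=(X_1,\dots,X_n)$. The likelihood then follows from a change of variables.

## 4 Examples

**Example 4.1 (Beta laws).** Let $\pi$ be a rescaled $\operatorname{Beta}(a,b)$ law. Then $\mathcal I(\pi)<\infty$ exactly when $\min(a,b)>2$. The link can therefore be tested consistently for the uniform law, which is the random analogue of the equally spaced design of Luo et al. (2021). It can also be tested for $\operatorname{Beta}(2,2)$. For $\operatorname{Beta}(3,3)$ it cannot be tested consistently, even from exact degrees.

**Example 4.2 (Unknown parameter distribution).** Suppose a test of the logit link has rejection probability tending to zero under every logit model. By Lemma 2.1 and contiguity, its power tends to zero under every log or cloglog model with finite Fisher information.

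**Example 4.3 (Nontrivial power).** Apart from terms depending only on $\nu$, the limiting covariance of $Z_n(x)$ and $Z_n(x^2)$ is $4\mathrm E[X_1X_2W(X_1,X_2)]$. Consider the probability measure proportional to $W(x,y)\nu(dx)\nu(dy)$. Its marginals depend only on $\nu$, and under the log link its coordinates are independent.

Under the other two links, $\mu$ is strictly log-concave. The conditional law of $y$ then decreases strictly in likelihood ratio order as $x$ increases, so the coordinates are negatively correlated. Hence $\gamma\ne\gamma^*$ for log against logit or cloglog. With finite information, the optimal error sum converges to a number strictly between 0 and 1.

## 5 Summary and discussion

Whether a degree sequence reveals the link depends on the smoothness of the parameter distribution, and noise of size $o(n)$ does not change the limiting error. A data holder who wants users to be able to check the link should release something besides degrees. By Example 4.3, the density of paths with three edges separates the log link from the other two.

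Our results are for dense networks with bounded parameters. The consistent tests of Theorem 3.2(b) use knowledge of $\nu$, and we do not claim a test that adapts to an unknown $\nu$. That problem, and the sparse case, are not treated here.

## 6 Appendix

### 6.1 Proofs in Section 2

*Proof of Lemma 2.1.* Let $\Psi'=\mu^*$ and $\Psi(0)=0$. Minimize the continuous convex functional
$$\iint\big[\Psi(h(x)+h(y))-W(x,y)\{h(x)+h(y)\}\big]\nu(dx)\nu(dy)$$
over the weakly compact set $\{|h|\le L\}\subset L^2(\nu)$. The minimum is at most zero, and $\Psi(t)-Wt\ge p_0|t|/2-C$. So the minimizer satisfies $\iint|h(x)+h(y)|\,d\nu\,d\nu\le C$, and hence $\int|h|\,d\nu\le C$, uniformly in $L$.

Put $r(x)=\int\mu^*(h(x)+h(y))\nu(dy)-x$. Optimality gives $r\le0$ a.e. on $\{h>-L\}$ and $r\ge0$ a.e. on $\{h<L\}$. For large $L$, Markov's inequality shows that $h(x)=\pm L$ forces $\pm r(x)>0$. Thus $|h|<L$ and $r=0$ a.e. Take $\pi^*$ to be the law of $h(X_1)$. ∎

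*Proof of Proposition 2.1.* Put $t_i=d_i/N-X_i$, so that $\mathrm Et_i^2\le1/N$. A Taylor expansion at $X_i+e_i/N$, condition (2.2) and the Cauchy–Schwarz inequality give
$$Z_n(\phi)=\frac1{\sqrt n}\sum_i\{\phi(X_i+e_i/N)-\mathrm E\phi(X_i+e_i/N)\}+\frac1{\sqrt n}\sum_i\phi'(X_i)t_i+o_p(1).$$
The first term differs from $\mathbb G_n\phi$ by a centered variable of variance $o(1)$. Given $X$, the second has variance $O(1/n)$ and mean
$$\frac1{N\sqrt n}\sum_{i\ne j}\phi'(X_i)\{W(X_i,X_j)-X_i\}=\mathbb G_n(A\phi-\phi)+o_p(1),\tag{6.1}$$
by the Hoeffding decomposition and (2.1). ∎

### 6.2 Proofs in Section 3

#### 6.2.1 Preliminaries

We use the Efron–Stein and Gaussian Poincaré inequalities. We also use Le Cam's lemmas and the limit theorem for degenerate U-statistics (van der Vaart, 1998, Chapters 6 and 12), and the following three facts.

**(F1)** (Huber, 1981, Theorem 4.2.) $\mathcal I(\nu)<\infty$ if and only if $|\int h'd\nu|\le C\|h\|_\nu$ for all smooth $h$. In that case $g=\sqrt f$ is absolutely continuous, $g'=sg/2\in L^2(\mathbb R)$, and $g'=0$ a.e. on $\{g=0\}$.

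**(F2)** (The linear case of Ramer, 1974.) Let $K$ be Hilbert–Schmidt with $\det_2(I+K)>0$. The laws of $\xi$ and $(I+K)\xi$ are equivalent. The density of the first with respect to the second, evaluated at $(I+K)\xi$, is $e^\Xi$. In particular $\mathrm Ee^\Xi=1$.

**(F3)** (Poisson summation.) For a lattice $\mathsf L$ with dual $\mathsf L^\vee$, and any vector $a$,
$$\Big|\det\mathsf L\sum_{z\in\mathsf L}\varphi_\Sigma(z-a)-1\Big|\le\sum_{y\in\mathsf L^\vee\setminus\{0\}}e^{-2\pi^2y^\top\Sigma y}.$$

Let $\mathcal U$ be the set of $u\in C^\infty(J)$ for which $|\int h'u\,d\nu|\le C_u\|h\|_\nu$ for all smooth $h$.

**Lemma 6.1.** Every $u\in\mathcal U$ vanishes at the atoms of $\nu$. If $\mathcal I(\nu)=\infty$, the members of $\mathcal U$ have a common zero in $\operatorname{supp}\nu$.

*Proof.* For an atom $x_0$, take $h(x)=\eta\chi((x-x_0)/\eta)$ with $\chi\in C_c^\infty$ and $\chi'(0)=1$, and let $\eta\to0$.

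The identity $h'uv=(hv)'u-hv'u$ shows that $\mathcal U$ is an ideal. If there is no common zero, compactness gives a finite sum of squares in $\mathcal U$ that is positive on the support. A smooth multiple of it equals 1 there, so (F1) gives $\mathcal I(\nu)<\infty$. ∎

#### 6.2.2 A smooth representation of the degrees

Let $\Lambda$ be the lattice of integer vectors with even sum. For $y\in\mathbb R^n$, let $R(y,\cdot)$ be the probability law on $\Lambda$ with weights proportional to $\varphi_{\sqrt nI}(z-Ny)$. Since $\Lambda^\vee\subset\frac12\mathbb Z^n$, (F3) gives, uniformly,
$$R(y,z)=(2+o(1))\,\varphi_{\sqrt nI}(z-Ny).\tag{6.2}$$

The next proof combines the extraction of a Bernoulli part (McDonald, 1979) with the convolution argument for discrete Gaussians (Peikert, 2010).

**Lemma 6.2.** For large $n$ there is a random element $\omega=((\psi_{ij}),G,\rho)$, independent of $X$, with the following properties.

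(a) The pairs $\{i,j\}$ are divided into fixed blocks, each involving at most three vertices. The smooth random functions $\psi_{ij}=\psi_{ji}$ on $[p_0,1-p_0]$ are independent across blocks, and $\mathrm E\psi_{ij}(p)=p$. Each moment of $\psi_{ij}(1/2)$, and each derivative of positive order of $\psi_{ij}$, is bounded by a constant.

(b) Independently for each pair, $\psi_{ij}$ is constant with probability $p_0$. Otherwise $\psi_{ij}'>0$.

(c) $G$ is a centered Gaussian vector, independent of the $\psi_{ij}$, with covariance at most $CnI$. Also $\|\rho\|_\infty\le Cn^{-0.65}$.

(d) Put
$$\Phi_i(x)=\frac1N\Big\{\sum_{j\ne i}\psi_{ij}(W(x_i,x_j))+G_i\Big\}+\rho_i,$$
and let $P_Y$ be the law of $Y=\Phi(X)$. Then $\|P_n-P_YR\|\to0$.

*Proof. Step 1: independent signs.* Call each pair *fair* independently with probability $p_0$. A fair pair is an edge with probability $1/2$. Any other pair is an edge with probability $\bar p=(p-p_0/2)/(1-p_0)$, where $p=W(X_i,X_j)$. This generates the correct graph.

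Let $M=\lfloor n/15\rfloor$ and read vertices modulo $n$. For $1\le l\le M$, form the following blocks:

- for $i<n$, the path with ends $i,i+1$ and center $i+2l$;
- for $i\le n$, the triangle with apex $i$ and other vertices $i+2M+l$ and $i+5M+2l$.

The differences $2l-1,\ 2l,\ 2M+l,\ 3M+l,\ 5M+2l$ are distinct and less than $n/2$, so no two blocks share a pair. Each remaining pair is its own block.

A path is *active* if both its pairs are fair and exactly one is an edge. A triangle is *active* if its three pairs are fair, and the two at the apex agree and differ from the third. These events have probabilities $p_0^2/2$ and $p_0^3/4$. Replace $a_{ij}$ by $1/2$ on active blocks, obtaining an array $a^\circ$ with row sums $\mathbf d^\circ$. An active path contributes $\pm(\mathbf u_i-\mathbf u_{i+1})/2$ to $\mathbf d-\mathbf d^\circ$, and an active triangle contributes $\pm\mathbf u_i$. The signs can be read from independent sequences of fair signs, one for each shape and each $i$, which are independent of everything else.

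Choose multiples of four
$$m_1=p_0^2M/2-n^{0.6}+O(1),\qquad m_2=p_0^3M/4-n^{0.6}+O(1).$$
By Hoeffding's inequality, the following holds with probability tending to one. Every path sequence is used at least $m_1$ times and every triangle sequence at least $m_2$ times. In each sequence at most $3n^{0.6}$ further signs are used, and their sum is at most $n^{0.35}$ in absolute value. On this event let $N\rho$ be the contribution of the further signs. Otherwise put $\rho=0$.

The vectors $\mathbf b_i=\mathbf u_i-\mathbf u_{i+1}$ for $i<n$ and $\mathbf b_n=2\mathbf u_n$ form a basis of $\Lambda$. On the event above,
$$\mathbf d=\mathbf d^\circ+N\rho+T_1+T_2,\qquad T_1=\sum_i\beta_i\mathbf b_i,\qquad T_2=\sum_i2\beta_i'\mathbf u_i .$$
Here the $\beta_i,\beta_i'$ are independent $\operatorname{Bin}(m,1/2)-m/2$ variables, independent of $(\mathbf d^\circ,\rho)$ and of the event. For $i<n$ they have $m=m_1$ and $m=m_2$ respectively. For $i=n$ both have $m=m_2/2$.

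*Step 2: a Gaussian in place of the signs.* By Stirling's formula, the mass of such a variable at $j$ is $\varphi_{m/4}(j)\{1+O(m^{-1}\log^4m)\}$ for $|j|\le\sqrt m\log m$. The remaining mass is $O(m^{-2})$. Its squared Hellinger distance from the discrete Gaussian is thus $o(1/n)$. Let $\Sigma_1,\Sigma_2$ be the covariances of $T_1,T_2$. The mass functions of $T_1$ and $T_2$ are then within $o(1)$ in $\ell_1$ of $2\varphi_{\Sigma_1}$ on $\Lambda$ and $2^n\varphi_{\Sigma_2}$ on $2\mathbb Z^n$.

Put $\Sigma=\Sigma_1+\Sigma_2$ and $\Sigma_3=(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1}$. Completing the square shows that the convolution of these two functions at $z\in\Lambda$ is
$$2\varphi_\Sigma(z)\cdot2^n\sum_{v\in2\mathbb Z^n}\varphi_{\Sigma_3}(v-a_z)$$
for some $a_z$. Since $\Sigma_1\preceq C\Sigma_2$, we have $y^\top\Sigma_3y\ge cn\sum_i\langle\mathbf b_i,y\rangle^2$. The map $y\mapsto(2\langle\mathbf b_i,y\rangle)_i$ injects $\frac12\mathbb Z^n$ into $\mathbb Z^n$. By (F3), the convolution is $(2+o(1))\varphi_\Sigma(z)$, uniformly in $z$. In view of (6.2), $P_n$ is within $o(1)$ of the law obtained by applying $R$ to
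$$(\mathbf d^\circ+\tilde G)/N+\rho,\qquad \tilde G\sim\mathcal N(0,\Sigma-\sqrt nI)\ \text{independent of the rest}.$$

*Step 3: smoothing the edges.* We have $cnI\preceq\Sigma\preceq CnI$. For a small constant $\theta>0$ we can therefore write
$$\tilde G=\theta\sum_{i<j}\xi_{ij}(\mathbf u_i+\mathbf u_j)+G,$$
with independent standard normal $\xi_{ij}$ and an independent Gaussian $G$. For a fair pair, let $\psi_{ij}$ be the constant $a_{ij}^\circ+\theta\xi_{ij}$. For any other pair, let $H_p$ be the distribution function of $\operatorname{Ber}(\bar p)+\theta\xi_{ij}$. Put $\psi_{ij}(p)=H_p^{-1}(U_{ij})$, with independent uniform $U_{ij}$. This preserves the joint law given $X$, which proves (d).

For a pair that is not fair, implicit differentiation gives $\psi_{ij}'(p)=h(p,\psi_{ij}(p))$, where
$$h(p,t)=\frac1{1-p_0}\int_0^1\frac{\exp\{(ut-u^2/2)/\theta^2\}}{1-\bar p+\bar p\exp\{(t-1/2)/\theta^2\}}\,du .$$
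As $\bar p$ is bounded away from 0 and 1, the integrand is positive and bounded. Its logarithm has bounded derivatives of every positive order in $(p,t)$. Hence all derivatives of $h$ are bounded, and so are those of $\psi_{ij}$. The other claims follow from the construction. ∎

**Lemma 6.3.** If $\mathcal I(\nu)<\infty$, then $\|Q_n-\nu^nR\|\to0$.

*Proof.* Put $q(m)=\mathrm P(d_1=m)$ and $\tilde q(m)=\mathrm E\varphi_{\sqrt n}(m-NX_1)$. For $0\le m\le N$ we have $nq(m)=\mathrm Ef(B_m)$ and $N\tilde q(m)=\mathrm Ef(\tilde B_m)$, where
$$B_m\sim\operatorname{Beta}(m+1,N-m+1),\qquad \tilde B_m\sim\mathcal N(m/N,\sqrt n/N^2).$$
Let $t\in[0,1)$ and $m=\lfloor nt\rfloor$, and let $B$ be either variable. Then $\mathrm EB-t=O(1/n)$ and $\mathrm E(B-t)^4=O(n^{-2})$. The function
$$r_n(t)=\sqrt n\,\big[\{\mathrm Eg(B)^2\}^{1/2}-g(t)\big]$$
is bounded by a constant times the Hardy–Littlewood maximal function of $g'$, which is in $L^2$.

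At a point where $g$ is differentiable, replacing $g(B)$ by $g(t)+g'(t)(B-t)$ changes $r_n(t)$ by $o(1)$. If $g(t)>0$, the replacement has $L^2$ norm $g(t)+O(1/n)$. If $g(t)=0$, it vanishes. Dominated convergence now gives $\int r_n^2\to0$.

The mass of $\tilde q$ outside $[0,N]$ is exponentially small. Therefore $\sum_m(\sqrt{q(m)}-\sqrt{\tilde q(m)})^2=o(1/n)$. Since $\tilde q$ has total mass $1+O(e^{-c\sqrt n})$, it follows that $\|q^n-\tilde q^n\|\to0$. Finally, $|\mathrm E(-1)^{d_1}|\le(1-2p_0)^N$, so $q^n(\Lambda)\to1/2$. Restrict to $\Lambda$ and use (6.2). ∎

#### 6.2.3 The likelihood ratio given $\omega$

A *noise field* is a family of the form
$$H_i=\frac1N\Big\{\sum_{j\ne i}h_{ij}+h_iG_i\Big\},$$
with values in a Hilbert space. Here $h_i$ is a bounded function of $X_i$. Each $h_{ij}$ is a function of $(X_i,X_j,\psi_{ij})$ which, given $X$, has mean zero and bounded fourth moment. All bounds are uniform.

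**Lemma 6.4.** Let $H,H'$ be noise fields.

(a) $\mathrm E\|H_i\|^4\le Cn^{-2}$. For real coefficients $c_i=c_i(X)$, we have $\mathrm E(\|\sum c_iH_i\|^2\mid X)\le Cn^{-1}\sum c_i^2$.

(b) $\sum_i\langle H_i,H_i'\rangle$ has bounded mean and variance $O(1/n)$.

(c) If $H$ is real and $\mathrm E(\sum H_i)^2\to\tau^2$, the conditional law of $\sum H_i$ given $X$ converges in probability to $\mathcal N(0,\tau^2)$.

(d) If $H$ is real, the matrix $(h_{ij}/N)$ with zero diagonal has operator norm $o_p(1)$.

*Proof.* Part (a) follows by grouping the terms into independent blocks and using the covariance bound for $G$.

For (b), condition on $X$. Resampling one block changes at most three of the $H_i$ and of the $H_i'$, each by $O(1/n)$ in $L^4$. It changes the sum by $O(n^{-3/2})$ in $L^2$, and there are $O(n^2)$ blocks. The gradient in $G$ has expected squared norm $O(n^{-2})$. The Efron–Stein and Poincaré inequalities give conditional variance $O(1/n)$. The conditional mean is bounded and changes by $O(1/n)$ when one $X_i$ changes, so its variance is also $O(1/n)$.

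For (c), given $X$, the sum is a Gaussian plus $O(n^2)$ independent centered terms of size $O(1/n)$ in $L^4$. Lyapunov's argument applies, and it remains to show that the conditional variance concentrates. Its block part changes by $O(1/n)$ with one $X_i$. Its Gaussian part is $N^{-2}h^\top\operatorname{cov}(G)h$, with $h=(h_i)$. This changes by at most $Cn^{-2}\{|(\operatorname{cov}(G)h)_i|+n\}$, and the squares of these bounds sum to $O(1/n)$. Efron–Stein again applies.

For (d), split the matrix into six matrices $M$, each with conditionally independent centered entries. Each has $\mathrm E\operatorname{tr}\{(MM^\top)^2\}=O(1/n)$. ∎

In the rest of this subsection, $\mathcal I(\nu)<\infty$. Write $V(x)=\Phi(x)-x=U(x)+\zeta(x)+\rho$, where
$$U_i=\frac1N\sum_{j\ne i}\{W(x_i,x_j)-x_i\},\qquad \zeta_i=\frac1N\Big\{\sum_{j\ne i}(\psi_{ij}(W)-W)(x_i,x_j)+G_i\Big\}.$$
We also regard $V_i,U_i,\zeta_i$ as functions of their $i$th argument on $J$, with the other arguments fixed at the $X_j$. Let $\|\cdot\|_*$ be the $C^1(J)$ norm. It is bounded by a constant times the sum of the $L^1(J)$ norms of the derivatives of orders 0, 1 and 2. Moment bounds for centered independent sums therefore give
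$$\mathrm E\|V_i\|_*^r\le C_rn^{-r/2}\quad(r\ge1).\tag{6.3}$$
Changing one $X_j$, $j\ne i$, changes $V_i$ by at most $C/n$ in this norm.

For $\sigma\in L^2(\nu)$ define
$$\Theta^\sigma(x,\omega)=\sum_i\{\sigma(x_i)\zeta_i(x)+\partial_i\zeta_i(x)\}.$$
By Lemma 6.4(a), $\tau_n^2=\mathrm E\Theta^s(X,\omega)^2$ is bounded, and
$$\mathrm E\{\Theta^s(X,\omega)-\Theta^\sigma(X,\omega)\}^2\le C\|s-\sigma\|_\nu^2.\tag{6.4}$$
With $k_n(x)=\mathbb G_nk(x,\cdot)$, put
$$\Xi_n=\log{\det}_2(I+K)-\frac1N\sum_{i\ne j}k(X_i,X_j)-\tfrac12\|k_n\|_\nu^2 .$$
Let $\mathbb P$ be the law of $(Y,\omega)$, and let $\mathbb Q$ be the law of $(X,\omega)$.

**Lemma 6.5.** We have $\det_2(I+K)>0$, and
$$\log\frac{d\mathbb Q}{d\mathbb P}(Y,\omega)=\Xi_n+\Theta^s(X,\omega)-\tfrac12\tau_n^2+o_p(1).$$

*Proof. Step 1: change of variables.* In the coordinates $\alpha_i=D^{-1}x_i$, the map $\Phi$ is a gradient. Its potential is a linear function plus a sum of convex functions of the $\alpha_i+\alpha_j$. For a pair that is not fair, the convex function has positive second derivative. With probability tending to one, every vertex lies in a triangle of such pairs. The Hessian is then positive definite, so $\Phi$ is injective on $J^n$ with positive Jacobian determinant. On this event, which depends only on $\omega$,
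$$\frac{d\mathbb Q}{d\mathbb P}(Y,\omega)=\prod_i\frac{f(Y_i)}{f(X_i)}\,\det\Phi'(X).$$

Let $\kappa=(\partial_1W\,\partial_2W)^{1/2}$, which is a symmetric kernel. Conjugating the Jacobian by $\operatorname{diag}(D'(\alpha_i)^{1/2})$ makes it symmetric. Hence, with probability tending to one, the ratio equals
$$\prod_i\frac{f(X_i+V_i)(1+\partial_iV_i)}{f(X_i)}\ \det(I+S),\tag{6.5}$$
where $S_{ii}=0$ and
$$S_{ij}=\frac{\psi_{ij}'\,\kappa(X_i,X_j)}{N\sqrt{(1+\partial_iV_i)(1+\partial_jV_j)}}.$$
Here $\psi'_{ij}$ is evaluated at $W(X_i,X_j)$.

*Step 2: the product in (6.5).* Let $\mathrm E_i$ integrate out $X_i$. If $\mathrm E_ir_i=0$ for every $i$, then $\mathrm Er_ir_j=\mathrm E(r_i-\mathrm E_jr_i)(r_j-\mathrm E_ir_j)$ for $i\ne j$. Consequently
$$\mathrm E\Big(\sum_ir_i\Big)^2\le\sum_i\mathrm Er_i^2+\sum_{i\ne j}\mathrm E(r_i-\mathrm E_jr_i)^2.\tag{6.6}$$

For small $v\in C^1(J)$, put
$$\Gamma(v)=g(\cdot+v)\sqrt{1+v'},\qquad \ell(v)=sv+v'.$$
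Then $\Gamma(v)$ has unit norm in $L^2(J)$, and $\int\ell(v)\,d\nu=0$. As $\|v\|_*\to0$, we have $g(\cdot+v)\to g$ and $g'(\cdot+v)\to g'$ in $L^2$, by approximation with continuous functions. Differentiating along a segment therefore gives
$$\big\|\Gamma(v)-\Gamma(\tilde v)-\tfrac12g\,\ell(v-\tilde v)\big\|_{L^2}\le o(1)\|v-\tilde v\|_*,\tag{6.7}$$
uniformly on the ball of radius $n^{-1/3}$.

For the next calculation, retract each $V_i$ radially onto this ball. The retraction is 2-Lipschitz, and by (6.3) it changes no $V_i$ with probability tending to one. Set
$$\ell_i=\ell(V_i)(X_i),\qquad w_i=2\{\Gamma(V_i)(X_i)/g(X_i)-1\}=\ell_i+r_i .$$
By (6.7), $\mathrm Er_i^2=o(1/n)$ and $\mathrm E(r_i-\mathrm E_jr_i)^2=o(n^{-2})$, uniformly. Also
$$\mathrm E_ir_i=\mathrm E_iw_i=-\|\Gamma(V_i)-g\|_{L^2}^2=-\tfrac14\mathrm E_i\ell_i^2+o(1)\|V_i\|_*^2 .$$
Inequality (6.6) gives $\sum(r_i-\mathrm E_ir_i)=o_p(1)$.

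We have $|\ell_i|\le(1+|s(X_i)|)\|V_i\|_*$, and the two factors are independent. So the $n\ell_i^2$ are uniformly integrable, and $\max|w_i|=o_p(1)$. The logarithm of the product in (6.5) is thus
$$2\sum\log(1+w_i/2)=\sum\ell_i-\tfrac14\sum\mathrm E_i\ell_i^2-\tfrac14\sum\ell_i^2+o_p(1).$$

We now undo the retraction. If $s$ is replaced by a bounded $\sigma$, (6.6) shows that $\sum(\ell_i^2-\mathrm E_i\ell_i^2)$ has variance $O(1/n)$. The replacement costs $O(\|s-\sigma\|_\nu)$ in $L^1$. The last two sums in the display therefore differ by $o_p(1)$.

Next, $\ell(U_i)=-N^{-1}\sum_{j\ne i}k(\cdot,X_j)$. Since $\rho$ is independent of $X$ and $\|\rho\|_2\to0$, we have $\sum s(X_i)\rho_i=o_p(1)$. Thus
$$\sum\ell_i=-\frac1N\sum_{i\ne j}k(X_i,X_j)+\Theta^s(X,\omega)+o_p(1).$$
In $L^2(\nu)$ we have $\ell(U_i)=-n^{-1/2}k_n+O(1/n)$, and $(\ell(\zeta_i))$ is a noise field. Lemma 6.4(a) makes their cross term negligible, and Lemma 6.4(b) gives
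$$\sum\mathrm E_i\ell_i^2=\sum\|\ell(V_i)\|_\nu^2=\|k_n\|_\nu^2+a_n+o_p(1),\qquad a_n=\sum_i\mathrm E\|\ell(\zeta_i)\|_\nu^2 .$$

*Step 3: the determinant in (6.5).* Up to $o_p(1)$ in Hilbert–Schmidt norm, $S=S^0+S^1$, where both matrices have zero diagonal and
$$S^0_{ij}=\kappa(X_i,X_j)/N,\qquad S^1_{ij}=(\psi_{ij}'-1)\kappa(X_i,X_j)/N .$$
Both have bounded Hilbert–Schmidt norm. By Lemma 6.4(d), $S^1$ has operator norm $o_p(1)$. With $\tilde v_i=v_i/D'(\alpha_i)^{1/2}$, uniformly in $v$,
$$v^\top(I+S^0)v=\frac1N\sum_{i<j}\mu'(\alpha_i+\alpha_j)(\tilde v_i+\tilde v_j)^2+o_p(1)\|v\|_2^2 .$$
So the spectrum of $S$ lies in $[-1+c,C]$ with probability tending to one. The integral form of this identity gives the same bound for the operator with kernel $\kappa$ on $L^2(\nu)$.

The law of large numbers gives $\operatorname{tr}(S^0)^r\to\operatorname{tr}\kappa^r$ in probability for $r\ge2$. For $r\ge3$, every term of $\operatorname{tr}(S^0+S^1)^r$ that contains $S^1$ is $o_p(1)$. For $r=2$, direct variance bounds give $\operatorname{tr}S^0S^1=o_p(1)$ and
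$$\operatorname{tr}(S^1)^2=\sum_{i\ne j}\partial_j\zeta_i\,\partial_i\zeta_j=b_n+o_p(1),$$
where $b_n$ is the mean. Also $\operatorname{tr}S=0$. Approximating $\{\log(1+t)-t+t^2/2\}/t^3$ by polynomials on $[-1+c,C]$, we obtain
$$\log\det(I+S)=\log{\det}_2(I+\kappa)-b_n/2+o_p(1).$$

With cyclic indices, one integration by parts in each variable yields
$$\operatorname{tr}K^r=\int\prod_{l=1}^rk(x_l,x_{l+1})\,d\nu^r=\int\prod_{l=1}^r\partial_2W(x_l,x_{l+1})\,d\nu^r=\operatorname{tr}\kappa^r\quad(r\ge2).$$
These traces determine the entire function $\det_2(I+zK)$. Hence $\det_2(I+K)=\det_2(I+\kappa)>0$.

Finally, for $i\ne j$, integration by parts in $x_i$ and $x_j$ gives
$$\mathrm E[\ell(\zeta_i)(X_i)\,\ell(\zeta_j)(X_j)]=\mathrm E[\partial_j\zeta_i\,\partial_i\zeta_j].$$
So $\tau_n^2=a_n+b_n$, and the lemma follows from (6.5). ∎

#### 6.2.4 Proof of Theorem 3.1

**Part (a).** We may pass to subsequences, and we do so whenever a bounded deterministic sequence is required to converge.

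*Contiguity.* Approximating $k$ by kernels of finite rank shows that $\Xi_n$ converges in distribution to $\Xi$. By Lemma 6.4(c) and (6.4), $\Theta^s(X,\omega)$ is asymptotically $\mathcal N(0,\tau^2)$ given $X$, where $\tau=\lim\tau_n$. By Lemma 6.5 and (F2), $d\mathbb Q/d\mathbb P$ converges under $\mathbb P$ to a positive variable with mean one. Le Cam's first lemma shows that $\mathbb P$ and $\mathbb Q$ are mutually contiguous. By Lemmas 6.2 and 6.3, so are $P_n$ and $Q_n$.

Integration by parts gives $A\phi(y)=\phi(y)+\int\phi(x)k(x,y)\nu(dx)$ up to a constant. In orthonormal coordinates, $\gamma$ and $\gamma_0$ are therefore the laws of $(I+K)\xi$ and $\xi$. They are equivalent by (F2), and $A$ is invertible on $L_0^2(\nu)$.

*Expressing the ratio through $Y$.* For $y\in\mathbb R^n$, let $Z_n[y]$ have coordinates $n^{-1/2}\sum_i\{\phi_r(y_i)-\int\phi_r\,d\nu\}$. Taylor's formula, (6.1), (6.3) and Lemma 6.4(a) show that the $r$th coordinate of $Z_n[Y]$ is $\mathbb G_nA\phi_r+o_p(1)$. The centered $A\phi_r$ are dense in $L^2_0(\nu)$, so $k$ can be approximated by finite sums of their products. Thus $\Xi_n$ is approximated in probability, as closely as we wish, by a fixed quadratic polynomial in finitely many coordinates of $Z_n[Y]$.

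For smooth $\sigma$, we claim that there are bounded constants $c_n$ with
$$\Theta^\sigma(Y,\omega)=\Theta^\sigma(X,\omega)+c_n+o_p(1).\tag{6.8}$$
We have $Y\in J^n$ with probability tending to one, so we may expand to second order at $X$.

- The gradient $H_i=\partial_i\Theta^\sigma(X,\omega)$ is a noise field. By Lemma 6.4(a,b), $\sum H_iU_i=o_p(1)$ and $\sum H_i\zeta_i=c_n+o_p(1)$. By Cauchy–Schwarz, $\sum H_i\rho_i=o_p(1)$.
- The diagonal of the Hessian is a noise field, and its off-diagonal part is as in Lemma 6.4(d). Its operator norm is therefore $o_p(1)$, while $\|V\|_2=O_p(1)$.
- The remainder is $O_p(n)\max_i|V_i|^3=o_p(1)$, by (6.3).

This proves (6.8).

*Averaging over $\omega$.* By contiguity, these approximations of the likelihood ratio also hold under $\mathbb Q$. Moreover, $L_n=d\mathbb P/d\mathbb Q$ is uniformly integrable under $\mathbb Q$, with mean tending to one. Fix $\eta>0$. Lemma 6.5, (6.4), (6.8) and truncation give a smooth $\sigma$ and a cylinder function $F_1$ such that
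$$\limsup\mathrm E_{\mathbb Q}\big|L_n(y,\omega)-F_1(Z_n[y],\Theta^\sigma(y,\omega))\big|\le\eta .$$
Under $\mathbb Q$, $Z_n[y]$ is tight. By Lemma 6.4(c), the conditional law of $\Theta^\sigma(y,\omega)$ given $y$ tends to a fixed normal law. Integrate the last argument of $F_1$ against that law. The resulting cylinder function $F_2$ satisfies
$$\limsup\|P_Y-F_2(Z_n[\cdot])\nu^n\|\le\eta .$$

If $z\sim R(y,\cdot)$, then $\mathrm E|z_i-Ny_i|\le Cn^{1/4}$ by (6.2). So each coordinate of $Z_n[z/N]-Z_n[y]$ is $O_p(n^{-1/4})$. Lemmas 6.2 and 6.3 now show that $Z_n$ converges to $\gamma_0$ under $Q_n$, and that
$$\limsup\|P_n-F_2(Z_n)Q_n\|\le\eta .$$
Total variation is lower semicontinuous under weak convergence, so $\|\gamma-F_2\gamma_0\|\le\eta$. For any cylinder function $F$, both sides of (3.1) are then within $\eta+o(1)$ of $\int|F-F_2|\,d\gamma_0$. This proves (3.1).

Taking $F$ close to $d\gamma/d\gamma_0$ shows that $dP_n/dQ_n$ converges in distribution under $Q_n$ to this density. Le Cam's third lemma and (F2) give the stated limit under $P_n$.

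**Part (b).** The smooth function $u(x)=\operatorname{cov}(W(x,X_1),X_1)$ is positive, and
$$\operatorname{cov}(A\phi(X_1),X_1)=\operatorname{cov}(\phi(X_1),X_1)+\int\phi'u\,d\nu .$$
If $\operatorname{var}_\nu A\phi\le C\operatorname{var}_\nu\phi$ for all $\phi$, then $u\in\mathcal U$, contrary to Lemma 6.1. So there are $\phi$ with $\operatorname{var}_\nu A\phi=1$ and $\operatorname{var}_\nu\phi$ arbitrarily small. Under $P_n$, $Z_n(\phi)$ is asymptotically standard normal. Since $Q_n\le(2+o(1))q^n$, its second moment under $Q_n$ is at most $2\operatorname{var}_\nu\phi+o(1)$. Events of the form $\{|Z_n(\phi)|\le\eta\}$ now give $\|P_n-Q_n\|\to2$. ∎

#### 6.2.5 Proof of Theorem 3.2

By Proposition 2.1 and lower semicontinuity,
$$\liminf\|\tilde P_n-\tilde P_n^*\|\ge\|\gamma-\gamma^*\|.\tag{6.9}$$

**Part (a).** Apply Theorem 3.1(a) to both models, with cylinder functions approximating the two Gaussian densities. This gives mutual contiguity of $P_n$ and $P_n^*$, and $\|P_n-P_n^*\|\to\|\gamma-\gamma^*\|<2$. Adding noise preserves contiguity and cannot increase the distance. Together with (6.9), this proves (a).

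**Part (b).** Suppose that $\|\gamma-\gamma^*\|<2$. Comparing one-dimensional normal marginals, and using the density of $(\phi_r)$, gives
$$\operatorname{var}_\nu A^*\phi\le C\operatorname{var}_\nu A\phi\quad\text{for all smooth }\phi.\tag{6.10}$$
Here stars refer to the second model. We derive a contradiction, which suffices by (6.9).

*Step 1: a common zero.* Take the same $J$ for both models, and define
$$Bu(y)=\int u(x)\partial_2W(x,y)\nu(dx),\qquad B^\top u(x)=\int\partial_2W(x,y)u(y)\nu(dy).$$
Then $(A\phi)'=(I+B)\phi'$. The operator $B$ is compact on $C(J)$, satisfies $B1=1$, and has a kernel bounded below by a positive constant. It therefore strictly contracts oscillation, and $Bu=-u$ forces $u=0$. So $I+B$ is invertible. By duality and the Fredholm alternative, so is $I+B^\top$.

Put $\Delta=W^*-W$. For $\chi\in L^2(\nu)$, let
$$\Delta_\chi(x)=\int\Delta(x,y)\chi(y)\nu(dy),\qquad u_\chi=(I+B^\top)^{-1}\Delta_\chi .$$
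Given a smooth $h$, choose a smooth $\phi$ with $(I+B)\phi'=h'$. Then $A\phi-h$ is constant and $A^*\phi-A\phi$ is centered. By (6.10),
$$\Big|\int h'u_\chi\,d\nu\Big|=\Big|\int\phi'\Delta_\chi\,d\nu\Big|=\Big|\int(A^*\phi-A\phi)\chi\,d\nu\Big|\le C_\chi\|h\|_\nu .$$
Thus $u_\chi\in\mathcal U$. By Lemma 6.1, all the $u_\chi$ vanish at some $x_0\in\operatorname{supp}\nu$. Define
$$w=-(I+B)^{-1}\partial_2W(x_0,\cdot),\qquad\lambda=\delta_{x_0}+w\nu .$$
The function $w=-\partial_2W(x_0,\cdot)-Bw$ is real analytic, and $u_\chi(x_0)=\int\Delta_\chi\,d\lambda$. Hence
$$\int W(x,y)\lambda(dx)=\int W^*(x,y)\lambda(dx)\quad\text{for }y\in\operatorname{supp}\nu.\tag{6.11}$$

*Step 2: $\nu$ has a nonatomic part.* The maps from the log scale to the logit scale, from log to cloglog, and from cloglog to logit are
$$\log\sum_{r\ge1}e^{rt},\qquad\log\sum_{r\ge1}\frac{e^{rt}}r,\qquad\log\sum_{r\ge1}\frac{e^{rt}}{r!}.$$
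All three are strictly convex. On its own link scale, each model makes the value at $(x,y)$ the average of the values at $(x,x)$ and $(y,y)$. For distinct support points $x,y$, the kernels $W$ and $W^*$ therefore cannot agree at all three pairs.

So some $u_\chi$ is nonzero on a set of positive $\nu$-measure. It vanishes at every atom, and hence the nonatomic part $\nu_c$ of $\nu$ is nonzero. This has two consequences.

First, the support is infinite. Both sides of (6.11) are analytic in $y\in(0,1)$, where for the log link we use $W(x,y)=xy/\mathrm EX_1$. So (6.11) holds on $(0,1)$.

Second, $\lambda$ is not a multiple of $\nu$. Indeed, $\lambda=b\nu$ would give $w=b$ $\nu_c$-a.e. Analyticity would then give $w\equiv b$, and so $\delta_{x_0}=0$.

We finish by showing that (6.11) forces $\lambda$ to be a multiple of $\nu$. We keep the names $\lambda,\nu$ for their images under increasing changes of coordinates.

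*Step 3: one link is log.* The corresponding side of (6.11) equals $by$ for a constant $b$. In the parameter coordinate of the other model, whose inverse link we call $\mu$, (2.1) gives
$$\int\mu(\alpha+\beta)\,(\lambda-b\nu)(d\alpha)=0\quad\text{for all }\beta.$$
For $t<0$ we have $\mu(t)=\sum_{r\ge1}c_re^{rt}$, with every $c_r\ne0$. Thus $\int e^{r\alpha}\,d(\lambda-b\nu)=0$ for all $r\ge1$. The Weierstrass theorem gives $\lambda=b\nu$.

*Step 4: the links are logit and cloglog.* Subtract both sides of (6.11) from the total mass of $\lambda$. In logit coordinates, with $v=e^{-\beta}$, one minus the edge probability is $v/(v+e^\alpha)$. Its integrals against $\lambda$ and $\nu$ are analytic at $v=0$ and vanish there. The integral against $\nu$ equals $1-y$ and has nonzero derivative at $v=0$. So the integral against $\lambda$ is a convergent power series $\sum_{r\ge1}c_r(1-y)^r$ for $y$ near 1.

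In cloglog coordinates, with $a=e^\alpha$ and $t=e^\beta$, one minus the edge probability is $e^{-at}$. Hence, for large $t$,
$$\int e^{-at}\lambda(da)=\sum_{r\ge1}c_r\Big(\int e^{-at}\nu(da)\Big)^r,$$
and the series converges absolutely. By uniqueness of Laplace transforms, $\lambda=\sum_rc_r\nu^{*r}$, where $\nu^{*r}$ is the $r$-fold convolution. This sum is locally finite because $a_0=\min\operatorname{supp}\nu>0$. Taking nonatomic parts gives
$$w\nu_c=\sum_{r\ge1}c_r(\nu^{*r})_c .\tag{6.12}$$

Let $a_c=\min\operatorname{supp}\nu_c$. The measure $(\nu^{*r})_c$ lies between $\nu_c*\nu^{*(r-1)}$ and $r$ times that measure. Its support thus begins at $a_c+(r-1)a_0$. Restricting (6.12) to $[a_c,a_c+a_0)$ gives $w=c_1$ on an infinite subset of the support, so $w\equiv c_1$.

The terms with $r\ge2$ in (6.12) now sum to zero. Their supports begin at distinct points, so $c_r=0$ for all $r\ge2$, by induction. Therefore $\lambda=c_1\nu$, which is the required contradiction. ∎

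#### 6.2.6 Proof of Corollary 3.1

If $n\epsilon_n\to\infty$, then (2.2) holds and Theorem 3.2 applies. Otherwise $n\epsilon_n$ is bounded along a subsequence.

Two discrete Laplace laws whose centers differ by $m$ have log likelihood ratio at most $t=\epsilon_n|m|/2$ in absolute value. Their Kullback–Leibler divergence is at most $\min\{t,t(e^t-1)\}\le2t^2$. Couple the two models through the same $X$, so that $\mathrm E(d_i-d_i^*)^2\le N$. Convexity of the divergence gives
$$\operatorname{KL}(\tilde P_n,\tilde P_n^*)\le n^2\epsilon_n^2/2 .$$
A bounded divergence keeps $\|\tilde P_n-\tilde P_n^*\|$ away from 2, so no test is consistent. ∎
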